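# Sharp Limits on the Identifiability of Drift in Phylogenetic Trait Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional trends in viral dispersal and phenotypic change can be studied by giving each branch of a phylogeny its own Brownian drift. The relaxed drift model lets at most one of two sibling branches change its drift, and its rates are known to be identifiable once the root value and the change locations are given. In practice neither is given, and the trait evolves only once. Here, we determine how much of the drift history can still be identified. On every dated bifurcating tree, we find, up to an absolute constant, the largest share of the tree on which two histories with equal or nearby tip distributions can disagree. We also find the minimax error of reconstruction, up to a constant for unrestricted histories and up to a logarithm for relaxed ones, and give a polynomial-time estimator that meets the upper bound. The lower bounds require only that a few changes be allowed. A necessary and sufficient condition for consistent reconstruction follows, and it is the same with or without the sibling restriction. We apply the results to three sampling designs. For a coalescent genealogy with $N$ samples spread over a fixed period, histories with $K$ changes can be recovered exactly when $K=o(\sqrt N)$.

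## 1 Introduction

Molecular sequences often come with a sampling date and a continuous measurement, such as a location or an antibody titer. Brownian diffusion along the phylogeny is the usual way to account for shared ancestry in such data, both in comparative biology (Felsenstein, 1985) and in phylogeography (Lemey et al., 2010).

Gill et al. (2015) add branch-specific drift to this process. A tree with $N$ tips has $2N-2$ branches, so the drift rates cannot all be free. Their relaxed drift model requires at least one child of each branch to inherit its rate, and their main theorem states that the rates are then identifiable. The proof holds the root value and the assignment of rates to branches fixed, whereas their analyses infer both. They also ask for models that remain identifiable without the inheritance requirement.

The closest theory concerns shifts in a Brownian mean or an Ornstein–Uhlenbeck optimum. Ho and Ané (2014) show that shift locations can be unidentifiable. On ultrametric trees, Bastide et al. (2017) enumerate equivalent parsimonious configurations and prove an oracle inequality for the tip means, and Khabbazian et al. (2016) select shifts with the lasso. Even identifiable parameters may fail to be consistently estimable (Ané, 2008; Ho and Ané, 2013). Minimax rates are known for piecewise constant signals observed at every vertex of a graph (Fan and Guan, 2018; Padilla et al., 2018), but drift is seen only through its sums along root-to-tip paths. To our knowledge, no earlier result determines how much of a drift history with unknown changes can be recovered on a general dated tree.

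We answer this question with no assumption on tree shape, branch lengths or sampling dates. We first sharpen the theorem of Gill et al. to a necessary and sufficient condition (Claim 1). Our main results, Claims 2–4, remove the assumption that the changes are known and make identifiability quantitative. We then examine distinct sampling dates, sampling in cohorts and continuous surveillance. All proofs are in the Appendix.

## 2 Methods

Let $\tau$ be a known rooted bifurcating tree with $N\ge2$ tips and root $\rho$. Branch $i$ joins node $i$ to its parent $pa(i)$ and has length $t_i>0$. The *date* $h_i$ of a node is its distance in time from the root.

We measure parts of the tree by an arbitrary probability distribution $\nu$ on the branches, called the *weight*. We identify branch $i$ with node $i$ and put $\nu(\rho)=0$. For example, $\nu$ may be uniform, proportional to branch length, or supported on a period of interest.

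### 2.1 Drift Histories

A *history* $\mu$ assigns a drift $\mu_i$ to every node, with $\mu_\rho$ belonging to the unobserved branch above the root. Given $\theta=(y,\mu)$, the trait evolves with independent increments according to
$$
Y_\rho=y,\qquad Y_i\mid Y_{pa(i)}\sim N\big(Y_{pa(i)}+t_i\mu_i,\ \sigma^2t_i\big).
$$
Only the tip values are observed. Node $i\neq\rho$ is a *change* if $\mu_i\ne\mu_{pa(i)}$. A history is *relaxed* if no two siblings are both changes.

Write $F_\theta(i)=E_\theta Y_i$. The tip values have a mean vector $\mathbf m_\theta$, which is linear in $\theta$, and a covariance matrix $\sigma^2\mathbf V$. Put
$$
\|\theta\|^2=\mathbf m_\theta^t\mathbf V^{-1}\mathbf m_\theta .
$$
The Kullback–Leibler divergence between the tip distributions of $\theta$ and $\theta'$ is $\|\theta-\theta'\|^2/(2\sigma^2)$.

For a multivariate trait with variance rate $\Sigma$, our results apply to each linear combination $u^t\mu$, with $\sigma^2=u^t\Sigma u$. Upper bounds use only $u^tY$. For lower bounds, take the root value and all drifts proportional to $\Sigma u$, which makes $u^tY$ sufficient.

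### 2.2 Peeling the Sampling Dates

**Definition:** A *block* is a nonempty connected set of nodes. Its *top* is its oldest node. An *exit* is a node outside the block whose parent is inside. A *cell* is a block that either consists of one node or has at most one exit.

Thus a cell is a single branch, a clade, or a clade with one subclade removed. There are $O(N^2)$ cells.

For functions on a block $B$, define
$$
\mathcal E_B(f,g)=\sum_{i:\ i,\,pa(i)\in B}\frac{\{f(i)-f(pa(i))\}\{g(i)-g(pa(i))\}}{t_i},
$$
and write $\mathcal E_B(g)=\mathcal E_B(g,g)$. The *information* of $B$ is
$$
I(B)=\min\{\mathcal E_B(g):\ g=h\text{ at the tips of }\tau\text{ in }B\}.
$$
It vanishes exactly when $B$ contains no two tips with different dates. Restricting a minimizer shows that
$$
\sum_j I(B_j)\le I(B)\quad\text{for disjoint blocks }B_j\subseteq B. \tag{1}
$$
The quantity $I(B)$ is the sum of the squared standardized contrasts of Felsenstein (1985), with dates in place of traits, so one peeling pass computes it. Elliot (2013) discusses this identity and contrasts under a constant drift.

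Let $\hat h$ be a minimizer. Then $\mathcal E_B(\hat h,g)=0$ whenever $g$ vanishes at the tips in $B$. If $I(B)>0$, the slope
$$
Z_B=\mathcal E_B(\hat h,Y)/I(B)
$$
therefore depends only on observed values, and $\mathcal E_B(\hat h,h)=I(B)$. When the drift has a constant value $\mu_B$ on $B$, independence of the increments gives
$$
Z_B\sim N\big(\mu_B,\ \sigma^2/I(B)\big). \tag{2}
$$

### 2.3 Identifiability with Known and Unknown Changes

Suppose first that changes are permitted only at prescribed nodes. These nodes and the root are the tops of blocks that partition the tree, called *regimes*. A regime with top $v\ne\rho$ *starts* at date $h_{pa(v)}$.

**Definition:** Proceeding from the tips to the root, the set of *anchors* of a regime consists of the dates of its tips and the start dates of those child regimes that have at least two anchors. Equal dates count once.

**Claim 1:** *With prescribed change locations, $(y,\mu)$ is identifiable if and only if the root regime has at least two anchors and every other regime has at least one. If $y$ is known, the same criterion holds after adding the date $0$ to the anchors of the root regime.*

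Under the relaxed restriction every regime contains a tip, so the theorem of Gill et al. (2015) follows. Claim 1 also admits regimes that never reach a tip.

When the locations are unknown, full identifiability is lost. We therefore ask how much of the tree can be in doubt. For $K\ge1$ and $s\ge0$, define
$$
\Lambda_K(s)=\max\Big\{\sum_{j=1}^k\nu(C_j):\ k\le K,\ C_1,\dots,C_k\text{ disjoint cells},\ \sum_{j=1}^kI(C_j)\le s\Big\}.
$$

**Claim 2:** *Let $\eta>0$ and $s\ge0$.*

*(a) If $\mu$ and $\mu'$ have at most $K$ changes each and $\|\theta-\theta'\|^2\le\eta^2s$, then*
$$
\nu\{i:|\mu_i-\mu_i'|\ge\eta\}\le16\,\Lambda_K(s).
$$

*(b) If $K\ge4$, there is such a pair, with both histories relaxed, for which this weight is at least $\Lambda_K(s)/644$.*

The case $s=0$ concerns identical tip distributions. Part (a) assumes nothing about root values, change locations or inheritance. By part (b), the relaxed restriction improves the bound by at most a constant factor on any tree.

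### 2.4 Inference from One Realization

We score an estimate by the weight of the branches on which its error exceeds a tolerance $\eta$. The minimax risk is
$$
R_K(\eta)=\inf_{\hat\mu}\ \sup_{\theta}\ E_\theta\,\nu\{i:|\hat\mu_i-\mu_i|>\eta\},
$$
where $\theta$ ranges over all root values and all histories with at most $K$ changes. Let $R^{\rm rel}_K(\eta)$ be the same risk over relaxed histories only. Define
$$
\Psi_K(\eta)=\max\Big\{\sum_jp_j\nu(C_j):\ C_j\text{ disjoint cells},\ 0\le p_j\le w(C_j),\ \sum_jp_j\le K\Big\},
$$
where $w(C)=\exp\{-\eta^2I(C)/(8\sigma^2)\}$.

**Claim 3:** *There is an absolute constant $c>0$ such that the following hold for every tree, weight and tolerance, with $\Psi=\Psi_K(\eta)$.*

*(a) For $K\ge1$, we have $R_K^{\rm rel}(\eta)\le R_K(\eta)\le327\,\Psi$.*

*(b) For $K\ge7$, we have $R_K(\eta)\ge c\,\Psi$.*

*(c) For $K\ge4$, we have $R^{\rm rel}_K(\eta)\ge c\,\Psi/\log(e/\Psi)$.*

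Both bounds for the relaxed model are attained up to constants. Section 5 gives trees with $R_K^{\rm rel}$ of order $\Psi$. Appendix B gives trees with $\Psi\to0$ and $R_K^{\rm rel}$ of order $\Psi/\log(e/\Psi)$.

The following estimator achieves (a).

1. For $\lambda>0$, scan the cells of weight at least $\lambda$ in order of increasing number of nodes. Keep each cell that is disjoint from those already kept. Call the resulting family $\mathcal C_\lambda$.
2. Among the values of $\lambda$ for which $K\lambda$ is an integer power of two in $[1/(2N),2]$, choose one that minimizes
$$
G(\lambda)=K\lambda+\sum_{C\in\mathcal C_\lambda}\nu(C)w(C).
$$
3. Return a history $\hat\mu$ with the fewest changes whose value at the top of $C$ is within $\eta/2$ of $Z_C$, for every $C\in\mathcal C_\lambda$ with $I(C)>0$.

If step 3 has no constraints, return zero. Otherwise the left endpoints of the constraint intervals suffice as drift values, so the parsimony algorithm of Sankoff (1975) applies. The whole procedure takes polynomial time.

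**Claim 4:** *Fix $\sigma$. Along any sequence of trees, weights and numbers $K\ge4$, the following are equivalent:*

*(i) $R_K(\eta)\to0$ for every $\eta>0$;*

*(ii) $R^{\rm rel}_K(\eta)\to0$ for some $\eta>0$;*

*(iii) $\Lambda_K(K)\to0$.*

The trees need not be nested, and $K$ may grow. The lower bounds in Claims 2–4 do not rest on the familiar confounding of trend and root value. If no tip is a child of the root, they hold, with constants halved, even when $y=\mu_\rho=0$ is known.

## 3 Distinct Sampling Dates

When no two samples share a date, the noiseless case of Claim 2(a) has a form with the best possible constant.

**Claim 5:** *Suppose the tip dates are distinct. If two parameters have the same tip distribution and their histories have $K$ and $K'$ changes, then the histories agree on all but at most $2(K+K')$ branches. The factor $2$ cannot be reduced.*

Thus histories with $o(N)$ changes are identified on almost all branches, whatever the root value and the placement of the changes.

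## 4 Sampling in Cohorts

We now let $\tau$ be a serially sampled coalescent (Kingman, 1982; Rodrigo and Felsenstein, 1999). Going back in time, a lineage enters at each sampling time. Each pair of lineages merges at a deterministic, possibly time-dependent rate in a fixed interval $[a,b]\subset(0,\infty)$. Risks are computed conditionally on $\tau$.

**Claim 6:** *Suppose all sampling times belong to a fixed finite set. For every $\delta>0$ there is $c>0$, independent of $N$, such that with probability at least $1-\delta$ we have $\Lambda_1(0)\ge c$ for every weight $\nu$.*

By Claim 2(b), two relaxed histories with at most four changes each can then give the same tip distribution and disagree on a fixed share of the tree. Enlarging the cohorts does not remove this ambiguity.

## 5 Continuous Surveillance

Consider the same coalescent with $N$ sampling times spread over $[0,1]$. Assume that each subinterval of length $\ell\ge N^{-3/4}$ contains between $aN\ell$ and $bN\ell$ of them. Let $\nu$ be uniform on the branches.

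**Claim 7:** *With probability tending to one, simultaneously for all $K\ge2$ and $0<\eta\le\sigma$,*
$$
R^{\rm rel}_K(\eta)\asymp R_K(\eta)\asymp\Psi_K(\eta)\asymp\xi\log(e/\xi),
\qquad \xi=\min\Big\{1,\frac{K\sigma^2}{\eta^2\sqrt N}\Big\}.
$$
*The implied constants depend only on $a$ and $b$. The lower bound holds even when $y$ is known and every drift is $0$ or $3\eta$.*

The relaxed model permits $N-1$ changes, but consistent reconstruction is possible exactly when $K=o(\sqrt N)$. For fixed $K$, the attainable precision has order $N^{-1/4}$.

## 6 Discussion

When change locations must be inferred, identifiability is governed by local contrasts between sampling dates. The inheritance restriction affects the unidentified share of the tree by at most a constant factor, and the minimax risk by at most a logarithmic factor. It has no effect on whether consistent reconstruction is possible. In this sense it can be dropped, which addresses the question raised by Gill et al. (2015).

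Our results have limits. We condition on the tree, do not optimize constants, and prove general lower bounds only when at least four or seven changes are allowed. Those bounds may use large drifts on a few branches, although Claim 7 does not. Our estimator takes $K$, $\eta$ and $\sigma$ as inputs. We do not show that the posterior distribution used by Gill et al. attains the same rates.

# Appendix

Rescaling the trait, we take $\sigma=1$. We write $\mathcal E$ for $\mathcal E_B$ when $B$ is the whole tree. Distances between nodes below count edges.

## A Identifiability

**Proof of Claim 1:** A parameter amounts to one affine function of the date for each regime, agreeing with the parent regime's function at the start date. Its slope is the drift and its values give $F_\theta$. By linearity, identifiability means that only the zero family has zero tip means.

We show by postorder induction that a function on a regime extends to the regimes below it, with zero means at all their tips and its own, exactly when it vanishes at its anchors. A child with at least two anchors must have the zero function, which forces the parent's function to vanish at the child's start date. A child with one anchor accepts any starting value, in exactly one way, because the anchor is later than its start date. A child without anchors also accepts any starting value. This proves the inductive step.

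Under the stated criterion, the root function vanishes, and then so does every other function, proceeding downward. If the root regime has fewer than two anchors, a nonzero root function extends. If another regime has none, extend a nonzero function that vanishes at its start date, and use zero on the rest of the tree. Knowing $y$ adds the condition that the root function vanish at $0$. $\blacksquare$

**Lemma 1:** *We have*
$$
\|\theta\|^2=\min\{\mathcal E(g):\ g(\rho)=0,\ g=F_\theta\text{ at the tips}\}.
$$
*If $\mu$ has a constant value $\mu_B$ on each of some disjoint blocks $B$, then $\|\theta\|^2\ge\sum_B\mu_B^2I(B)$.*

**Proof:** Let $U_{ij}=\sqrt{t_j}$ if branch $j$ lies on the path to tip $i$, and $U_{ij}=0$ otherwise. Then $U$ has full row rank and $\mathbf V=UU^t$. Hence $\|\theta\|^2=\min\{|z|^2:Uz=\mathbf m_\theta\}$. Substitute $z_j=\{g(j)-g(pa(j))\}/\sqrt{t_j}$ to obtain the formula. On $B$, the function $F_\theta-\mu_Bh$ is constant, so every feasible $g$ has $\mathcal E_B(g)\ge\mu_B^2I(B)$. $\blacksquare$

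Part (a) of the next lemma is the standard common-ancestor closure argument from algorithms on trees.

**Lemma 2:**

*(a) Let $C$ be a cell and $S\subseteq C$. Then $C$ can be partitioned into at most $6|S|+4$ cells so that each node of $S$ is a cell by itself.*

*(b) For each integer $q\ge1$, a cell $C$ can be partitioned into at most $6q$ cells, each with information at most $I(C)/q$.*

*(c) A family of disjoint cells can be divided into $46$ classes so that cells in the same class are at distance at least $5$. We call such cells separated.*

**Proof:** (a) Assume $C$ has more than one node. Add to $S$ the parent of the exit of $C$, if there is one, and close the set under most recent common ancestors. The result $S'$ has at most $2|S|+1$ nodes. Deleting it leaves at most $2|S'|+1$ components, all of whose exits lie in $S'$. Two exits of one component would have their most recent common ancestor in that component, contrary to closure. So the components are cells. Together with the nodes of $S'$, they give at most $3|S'|+1\le6|S|+4$ cells.

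(b) Repeatedly choose a lowest node whose remaining descendants in $C$, itself included, have information greater than $I(C)/q$. Put this node in $S$ and remove those descendants. Stop when no such node remains. By (1), $|S|\le q-1$. Every component of $C\setminus S$ has information at most $I(C)/q$. Now apply (a), using (1) and the fact that single nodes have zero information.

(c) A cell has at most three neighbors outside it. Hence at most $3(1+2+4+8)=45$ outside nodes lie within distance $4$. Color the cells greedily. $\blacksquare$

We use two consequences of applying (a) to the whole tree. A history whose changes lie in $S$ is constant on each piece. Also, call the top of a cell, together with its exit if it has one and is not a single node, its *boundary*. If $S$ contains the boundary of a cell, every piece lies inside that cell or is disjoint from it.

The next lemma alters the drift on a cell at a cost no greater than the information of the cell. It builds on the idea of canceling a shift on the branches below it (Bastide et al., 2017).

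**Lemma 3:** *For each cell $C$ there are a set $A\subseteq C$, a parameter $(y,d)$ and a function $g$ with the following properties.*

1. *$\nu(A)\ge\nu(C)/2$, and $|d_i|=1$ on $A$.*
2. *$g(\rho)=0$, $g=F_{(y,d)}$ at the tips, and $\mathcal E(g)=\mathcal E_C(g)\le I(C)$. In particular, $\|(y,d)\|^2\le I(C)$.*
3. *The history $d$ has at most seven changes. Its support and the parents of its changes lie within distance $2$ of $C$.*
4. *$d=d^+-d^-$, where $d^+$ and $d^-$ are relaxed and each has at most four changes, all of which are changes of $d$.*

**Proof:** If $\nu(C)=0$, take $A$ empty and everything else zero. Otherwise let $v$ be the top of $C$. We specify a mean function $F$, and set $y=F(\rho)$, $d_\rho=0$ and $d_i=\{F(i)-F(pa(i))\}/t_i$.

Suppose $\nu(v)>\nu(C)/2$. Let $u=v$ if $v$ is internal, and $u=pa(v)$ if $v$ is a tip. Take $A=\{v\}$, $F=t_v\mathbf 1_{\{u\}}$ and $g=0$. Then $d$ is supported on $u$ and its children. Its changes lie among $u$, its children and its grandchildren. Properties 1–3 follow.

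Otherwise $C$ has more than one node, and we take $A=C\setminus\{v\}$. Let $\hat h$ attain $I(C)$. Put $g=\hat h-\hat h(v)$ on $C$. On each component of the complement, let $g$ be constant and equal to its value at the adjacent node of $C$. Put $F=h-\hat h(v)$ on $C$ and $F=g$ elsewhere. Then $d=1$ on $A$, and $d=0$ outside $C$ and its exit. The changes lie among $v$, the exit and their children. Again properties 1–3 follow.

Finally, $d$ is a linear combination of the indicators of the clades descending from its changes. Divide these changes into two groups of size at most four, placing siblings in different groups. The two partial sums are $d^+$ and $-d^-$. $\blacksquare$

If no tip is a child of the root and $\rho\notin C$, this construction has $y=d^+_\rho=d^-_\rho=0$. A cell of positive weight containing $\rho$ can first be replaced by the heavier component of $C\setminus\{\rho\}$. This justifies the remark after Claim 4.

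**Proof of Claim 2:** (a) The difference $\mu-\mu'$ has at most $2K$ changes. By Lemma 2(a), it is constant on each of at most $12K+4\le16K$ cells that partition the tree. By Lemma 1, the cells on which it has absolute value at least $\eta$ have total information at most $s$. Divide them into $16$ groups of at most $K$ cells. Each group has weight at most $\Lambda_K(s)$.

(b) Take cells attaining $\Lambda_K(s)$. Choose the heaviest class in Lemma 2(c), and retain its $\lfloor K/4\rfloor\ge K/7$ heaviest cells, or all of them if there are fewer. This *thinning* leaves at most $K/4$ separated cells $C_j$, with at least $1/322$ of the original weight.

Apply Lemma 3 to each of them and set
$$
\theta=\eta\sum_j(y_j,d_j^+),\qquad\theta'=\eta\sum_j(0,d_j^-).
$$
Changes belonging to different cells have different parents. Both histories are therefore relaxed, and each has at most $K$ changes. The $d_j$ have disjoint supports, so $|\mu-\mu'|=\eta$ on $\bigcup_jA_j$, which has weight at least $\Lambda_K(s)/644$. The increments of the $g_j$ also have disjoint supports, so Lemma 1 gives
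$$
\|\theta-\theta'\|^2\le\eta^2\sum_j\mathcal E(g_j)\le\eta^2s.\qquad\blacksquare
$$

## B Estimation

The family $\mathcal C_\lambda$ has two properties. First, any cell disjoint from all its members has weight less than $\lambda$. Second, no member has a proper subcell of weight at least $\lambda$. Indeed, such a subcell would have been scanned earlier, and it would have been kept or would have met a kept cell. Removing the top of a cell leaves at most two cells, so every member with more than one node has weight less than $3\lambda$.

**Proof of Claim 3(a):** Fix $\lambda$ and a true history $\mu$ with at most $K$ changes. Call $C\in\mathcal C_\lambda$ *misleading* if it contains no change of $\mu$ and either $I(C)=0$ or $|Z_C-\mu_C|>\eta/2$. Let $W$ be the number of misleading cells. By (2) and the Gaussian tail bound,
$$
EW\le\sum_{C\in\mathcal C_\lambda}w(C).
$$

The true history violates at most $K+W$ of the constraints in step 3. Resetting the drift at one node creates at most three changes. Hence $\hat\mu$ has at most $4K+3W$ changes.

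Call a member of $\mathcal C_\lambda$ *bad* if it is misleading or contains a change of $\mu$ or $\hat\mu$. There are at most $5K+4W$ bad members. On every other member, both histories are constant and within $\eta/2$ of $Z_C$, so the error is at most $\eta$.

Let $S$ consist of the changes of both histories and the boundaries of the bad members. Then $|S|\le15K+11W$. Lemma 2(a) partitions the tree into at most $90K+66W+4$ cells, on each of which the error is constant. A piece with error greater than $\eta$ either lies inside a bad member or misses every member of $\mathcal C_\lambda$. In the second case its weight is less than $\lambda$.

Let $\nu_0$ be the total weight of the single-node members. The loss is at most
$$
\nu_0+3\lambda(5K+4W)+\lambda(90K+66W+4)\le\nu_0+109K\lambda+78\lambda W.
$$
Both $\nu_0$ and $\lambda EW$ are at most $\sum_{C\in\mathcal C_\lambda}\nu(C)w(C)$. The expected loss is therefore at most $109\,G(\lambda)$.

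A single heaviest branch shows that $\Psi\ge1/(2N)$, and clearly $\Psi\le1$. So some $\lambda$ considered in step 2 has $\Psi<K\lambda\le2\Psi$. For this value, $\sum_{C\in\mathcal C_\lambda}w(C)\le K$. Otherwise, scaling the numbers $w(C)$ down to have sum $K$ would give $\Psi\ge K\lambda$. These numbers are thus feasible in the definition of $\Psi$, and $G(\lambda)\le3\Psi$. Step 2 does not use the traits, so the risk is at most $327\,\Psi$. $\blacksquare$

For the lower bounds we use a version of Assouad's argument with a sparse prior. Butucea et al. (2018) use such priors for variable selection, and Padilla et al. (2018) combine Assouad's argument with a partition of a tree.

**Lemma 4:** *Let $A_j$ be disjoint sets, and let $\theta_j=(y_j,d_j)$ satisfy $|d_j|=1$ on $A_j$. Let $m\ge1$ be an integer. Suppose a model contains $\theta_0+3\eta\sum_j\omega_j\theta_j$ for every binary vector $\omega$ with at most $m$ ones. If*
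$$
0\le p_j\le\exp(-9\eta^2\|\theta_j\|^2/2),\qquad\sum_jp_j\le m,
$$
*then its minimax risk is at least $\frac18\sum_jp_j\nu(A_j)$.*

**Proof:** Draw the $\omega_j$ independently with success probabilities $\pi_j=p_j/2$. The maximal risk is at least the expected loss counted only on the event that $\omega$ has at most $m$ ones.

Fix $j$. By Markov's inequality, the other coordinates contain at most $m-1$ ones with probability at least $1/2$. Condition on such values. Let $f_0$ and $f_1$ be the tip densities for $\omega_j=0$ and $\omega_j=1$. At each $i\in A_j$ the two drifts differ by $3\eta$, so every estimate misses at least one of them by more than $\eta$. The conditional error probability at $i$ is thus at least
$$
\int\min\{(1-\pi_j)f_0,\ \pi_jf_1\}.
$$
Under $f_1$, the variable $\log(f_1/f_0)$ is Gaussian with mean $9\eta^2\|\theta_j\|^2/2$. With probability at least $1/2$ it does not exceed its mean, and then $\pi_jf_1\le f_0/2\le(1-\pi_j)f_0$. The integral is therefore at least $\pi_j/2=p_j/4$. Sum over $j$ and over $i\in A_j$ with weights $\nu(i)$. $\blacksquare$

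**Proof of Claim 3(b):** Take $C_j$ and $p_j$ attaining $\Psi$. By Lemma 2(b), $C_j$ contains a cell with information at most $I(C_j)/36$ and weight at least $\nu(C_j)/216$. Lemma 3 applied to this subcell gives $\theta_j$ and $A_j$ with
$$
p_j\le w(C_j)\le\exp(-9\eta^2\|\theta_j\|^2/2),\qquad\nu(A_j)\ge\nu(C_j)/432.
$$
Apply Lemma 4 with $\theta_0=0$, $m=\lfloor K/7\rfloor\ge K/13$, and $p_j/13$ in place of $p_j$. $\blacksquare$

**Proof of Claim 3(c):** We first show that, for an absolute constant $c_0>0$,
$$
R_K^{\rm rel}(\eta)\ge c_0\,\Lambda_K(K/\eta^2). \tag{3}
$$
Take cells attaining $\Lambda_K(K/\eta^2)$, and split each cell $C$ by Lemma 2(b) with $q=\lfloor\eta^2I(C)\rfloor+1$. This gives at most $12K$ cells, each with information at most $1/\eta^2$. Keep the $K$ heaviest, thin them as in the proof of Claim 2(b), and apply Lemma 3. The resulting sets $A_j$ have total weight at least $\Lambda_K(K/\eta^2)/(12\cdot644)$.

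Put $\theta_0=3\eta\sum_j(0,d_j^-)$. For every binary $\omega$, the history in Lemma 4 is
$$
3\eta\sum_j\{\omega_jd_j^++(1-\omega_j)d_j^-\},
$$
which is relaxed and has at most $K$ changes. Lemma 4, with $m$ the number of cells and $p_j=e^{-9/2}$, proves (3).

Next, for all $s>0$ and integers $q\ge1$,
$$
\Psi_K(\eta)\le e^{-q\eta^2s/8}+6q\,\Lambda_K(Ks). \tag{4}
$$
Indeed, the cells with information greater than $qs$ contribute at most the first term to $\Psi$. The others contribute at most the total weight of the $K$ heaviest among them, because $p_j\le1$ and $\sum_jp_j\le K$. By Lemma 2(b), each of those contains a cell with information at most $s$ and at least a fraction $1/(6q)$ of its weight.

Take $s=1/\eta^2$ and $q=\lceil8\log(2/\Psi)\rceil$. Then (4) gives $\Lambda_K(K/\eta^2)\ge\Psi/(12q)$, and (3) completes the proof. $\blacksquare$

**Proof of Claim 4:** Suppose $\Lambda_K(Ks)\to0$ for some fixed $s>0$. Since $q$ in (4) is arbitrary, $\Psi_K(\eta)\to0$ for every $\eta$, and Claim 3(a) gives (i). Thus (iii) implies (i), and by (3) so does (ii). Conversely, (i) implies (ii) directly, and it implies (iii) by (3) with $\eta=1$. $\blacksquare$

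**The logarithm in Claim 3(c) is necessary.** Take $K=7$ and $\eta=1$. Start with a path $v_1=\rho,\dots,v_{m+1}$ ending in a tip at date $H$. To each $v_k$ with $k\le m$, attach a caterpillar with nine tips, called bush $k$. One tip of its cherry is *late*, with date $H+\sqrt H$. All other tips are *early*, with date $H$. We count $v_{m+1}$ as bush $m+1$. All internal nodes have dates at most $1$, each late branch has weight $1/m$, and $H$ is sufficiently large in terms of $m$.

Any $r$ consecutive bushes among the first $m$, with their path nodes, form a cell. Setting $g=H$ at its internal nodes shows that its information is at most $r$. Taking $\lfloor m/r\rfloor$ such cells with $r=\lfloor\log m\rfloor$ and $p_j=r/m$ gives $\Psi\ge c(\log m)/m$. It remains to show that $R^{\rm rel}_7(1)=O(1/m)$.

In a relaxed history with at most seven changes, the regime of $v_k$ contains the top of one of the bushes $k,\dots,k+7$. It then contains an early tip of that bush, since avoiding all eight would take eight changes. A change of size greater than $1/14$ at $v_{k+1}$ therefore makes the means of two early tips in bushes $k,\dots,k+8$ differ by at least $(H-1)/14$.

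Cut the path after $v_k$ whenever two early observations in these bushes differ by more than $H^{3/4}$. With probability at least $1-1/m$, all observations are within $H^{2/3}$ of their means. On this event, every path change larger than $1/14$ produces a cut. Also, a cut after $v_k$ requires a change among $v_k,\dots,v_{k+8}$ or their bushes. The cuts thus lie in a deterministic set of at most $63$ positions. Every resulting run of bushes belongs to a deterministic list of at most $64^2$ runs, on each of which the path drifts lie in an interval of length $1/2$.

In each bush $k\le m$, take the late observation minus that of its sibling, divided by $\sqrt H$. These variables are independent Gaussians with variance at most $3$. In all but seven bushes, the mean equals both the path drift and the drift of the late branch. Estimate the drift on each run by their median. By Hoeffding's inequality, on a listed run of $n$ bushes the median is farther than $1/2$ from the interval with probability $O(e^{-cn})$. Since $ne^{-cn}$ is bounded, the expected number of late branches with error greater than $1$ is $O(1)$. $\blacksquare$

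## C Sampling Designs

**Proof of Claim 5:** The difference of the two parameters has zero tip means and $k\le K+K'$ changes, hence $k+1$ regimes. By Lemma 1, a regime with nonzero drift contains at most one tip. A block with $n$ tips and $r$ exits has $2n+r-1$ nodes, so such a regime has at most $r+1$ nodes. It has at most $r$ branches if it contains the root. There are $k$ exits in total and $k$ regimes other than the root regime, which gives the bound $2k$.

For sharpness, permit a change at one child of each internal node. The regimes are then paths ending in tips. Set $y=1$ and let the mean fall linearly to zero along each path. This history has at most $N-1$ changes and nonzero drift on all $2N-2$ branches. Its tip distribution is that of the zero parameter. $\blacksquare$

In the remaining proofs time runs backward unless stated otherwise. We need the standard estimate for the speed of coalescence. At unit pair rate, the time $T$ needed to reduce any number of lineages to $m$ is dominated by a sum of independent exponential variables with rates $\binom j2$, $j>m$. Their means sum to $2/m$. Since $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$, we have $Ee^{m^2T/4}\le e^m$, and so $P(T>8/m)\le e^{-m}$.

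The genealogy of a subset of lineages is itself a coalescent (Kingman, 1982). Hence, for the lineages present at any fixed time,
$$
P\{\text{they have more than }m\text{ ancestors after a further time }8/(am)\}\le e^{-m}. \tag{5}
$$

**Proof of Claim 6:** Let $S$ be the set of branches that cross a midpoint between consecutive times in the given finite set. By (5), $|S|$ is bounded in probability, uniformly in $N$. In the partition of Lemma 2(a), no cell contains two tips with different dates, because the path between them would use a branch of $S$. All the cells have zero information, and one has weight at least $1/(6|S|+4)$. $\blacksquare$

**Proof of Claim 7:** Constants in this proof depend only on $a$ and $b$. "With high probability" means with probability tending to one.

*Step 1: the number of lineages.* Apply (5) with $m=\lceil8\sqrt N/a\rceil$ on a grid of spacing $N^{-1/2}$ covering $[0,1]$. Each grid interval contains at most $b\sqrt N$ samples. With high probability there are therefore at most $\kappa\sqrt N$ lineages at all times, for a constant $\kappa$. The expected tree length beyond time $1$ is at most $(2/a)\sum_{j<N}1/j$. Thus the total length satisfies $L\le c_1\sqrt N$ with high probability.

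*Step 2: informative cherries.* Fix $\varepsilon>0$ with $64b\kappa\varepsilon\le1$ and $32eb^2\varepsilon^2\le1$. Divide $[0,1]$ into *epochs* of length $4\varepsilon/\sqrt N$, discarding the remainder. A cherry is *good* if its three nodes lie in one epoch and its information is at least $\varepsilon/(8\sqrt N)$. The information of a cherry with tips $i,j$ is $(h_i-h_j)^2/(t_i+t_j)$.

We use the Poisson tail bounds for a counting process with continuous compensator. The count exceeds $2u$ while the compensator is at most $u$ with probability at most $e^{-u/3}$. It is below $u/2$ while the compensator is at least $u$ with probability at most $e^{-u/8}$.

In one epoch, mark $n=\lfloor a\varepsilon\sqrt N\rfloor$ samples in the first quarter and $n$ in the third. A marked sample is *fresh* until its lineage first merges. On the event of Step 1, the mergers involving fresh samples have compensator at most
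$$
2n\cdot b\kappa\sqrt N\cdot4\varepsilon/\sqrt N\le n/8
$$
over the epoch. Outside an event of probability $e^{-n/24}$, at most $n/4$ such mergers occur. Each marked group then has at least $n/2$ fresh samples throughout the fourth quarter.

Mergers between fresh samples of different groups consequently have compensator at least $a(n/2)^2\varepsilon/\sqrt N$. Each creates a good cherry, since its tip dates differ by at least $\varepsilon/\sqrt N$ and its two branches have total length at most $8\varepsilon/\sqrt N$. A union bound shows that, with high probability, every epoch contains at least $c_2\sqrt N$ good cherries.

*Step 3: small families.* For a lineage at the old end of an epoch, its *family* is the set of samples from that epoch that descend from it. An epoch has $n'\le4b\varepsilon\sqrt N$ samples. Generate their genealogy by giving each pair an independent Poisson clock running at the coalescence rate. Merge two current lineages when the clock of their lowest-numbered samples rings.

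Each family is connected in the graph of pairs whose clocks ring during the epoch. The edges of this graph are independent, with probability at most $p=4b\varepsilon/\sqrt N$. Its expected number of subtrees on $k$ vertices is at most
$$
\binom{n'}k k^{k-2}p^{k-1}\le(en'p)^k/p\le2^{-k}/p.
$$
With high probability, no family in any epoch has more than $N^{1/4}$ samples.

Call an epoch *regular* if its families obey this bound and it has at least $2\gamma n'$ good cherries. For a small constant $\gamma\in(0,1)$, all epochs are regular with high probability.

*Step 4: all cells at once.* Condition only on the times and types of the events, ordering tied samples arbitrarily, and name each node by its event. All compatible trees are equally likely. The same distribution arises forward in time by letting each event split or terminate a uniformly chosen lineage, since every compatible tree has $2^{N-1}$ planar embeddings.

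Give each lineage at the old end of an epoch the score
$$
X=\gamma\,(\text{family size})-(\text{number of good cherries in the family}).
$$
In a regular epoch, $|X|\le N^{1/4}$, $\sum X\le-\gamma n'$ and $\sum X^2\le N^{1/4}n'$. With $\beta=\gamma N^{-1/4}$, we obtain
$$
\sum(e^{\beta X}-1)\le\beta\sum X+\beta^2\sum X^2\le0.
$$
Now condition also on the older part of the tree and on the epoch's multiset of pairs (family size, number of good cherries). This multiset determines regularity, and its assignment to the lineages is uniform. Maclaurin's inequality says that the average product of $k$ out of a list of positive numbers is at most the $k$th power of their mean. So in a regular epoch, $E\exp(\beta\sum X)\le1$ for the sum over any set of lineages determined by the older part of the tree.

Fix two events $v$ and $x$, allowing $x$ to be absent, and let $C$ be the clade of $v$ minus the clade of $x$. In an epoch containing neither event, the nodes of $C$ are those that descend from a set of lineages determined by the older part of the tree. Let $X_C$ be the total score of these lineages over all such epochs that are regular. Successive conditioning gives $Ee^{\beta X_C}\le1$, whence
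$$
P(X_C>\sqrt N)\le\exp(-\gamma N^{1/4}).
$$
There are $O(N^2)$ choices of $(v,x)$, and they cover every cell with more than one node. The two omitted epochs and the remainder contain $O(\sqrt N)$ samples. With high probability, then, every cell with $n$ tips contains at least $\gamma n-O(\sqrt N)$ good cherries. Such a cell has at most $2n+1$ nodes, and cherries are disjoint blocks. By (1), simultaneously for all cells,
$$
I(C)\ge c_3\sqrt N\,\nu(C)-c_4. \tag{6}
$$

*Step 5: the upper bound.* Treat cells of weight at most $\lambda$ and greater than $\lambda$ separately. For $\eta\le1$, (6) gives
$$
\Psi_K(\eta)\le K\lambda+e^{c_4/8}\exp(-c_3\eta^2\sqrt N\lambda/8).
$$
If $\xi<1$, take $\lambda=8\log(1/\xi)/(c_3\eta^2\sqrt N)$. If $\xi=1$, use $\Psi\le1$. In both cases $\Psi=O(\xi\log(e/\xi))$, and Claim 3(a) bounds the two risks.

*Step 6: the lower bound.* Put $c_5=\min\{1/8,1/(540c_1)\}$ and
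$$
\lambda=c_5\min\Big\{1,\frac{\log(e/\xi)}{\eta^2\sqrt N}\Big\}.
$$
Then $\lambda\ge c_5/\sqrt N$, so for large $N$ no member of $\mathcal C_\lambda$ is a single node. Let $J=|\mathcal C_\lambda|$. Applying Lemma 2(a) to the boundaries of the members gives $1\le3\lambda J+(12J+4)\lambda$, and hence $J\ge1/(30\lambda)$.

At least half of the members have total branch length at most $2L/J\le60\lambda L$. By Lemma 2(c), these include $J'\ge1/(2760\lambda)$ separated cells $C_j$. Take $A_j=C_j$ and $\theta_j=(0,\mathbf 1_{C_j})$. Lemma 1 with $g=F_{\theta_j}$ gives $\|\theta_j\|^2\le60\lambda L$, so
$$
\exp(-9\eta^2\|\theta_j\|^2/2)\ge\exp(-270\eta^2\lambda L)\ge\sqrt{\xi/e}.
$$
A sum of at most $m=\lfloor K/2\rfloor$ of these histories is relaxed and has at most $K$ changes. Lemma 4, with $\theta_0=0$ and $p_j=\min\{\sqrt{\xi/e},\,m/J'\}$, yields
$$
R^{\rm rel}_K(\eta)\ge\frac18\min\Big\{\frac{\sqrt{\xi/e}}{2760},\ \frac{K\lambda}3\Big\}.
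$$
Finally, $K\lambda\ge c_5\,\xi\log(e/\xi)$, and $\sqrt\xi\log(e/\xi)$ is bounded on $(0,1]$. The right side is therefore at least a constant multiple of $\xi\log(e/\xi)$. $\blacksquare$
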